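# Integrated Mean Squared Error of Smoothing Splines in Several Variables: The Boundary Term

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We study the integrated mean squared error (IMSE) of a smoothing spline in any number of variables, for designs that locally follow a continuous positive density. On a Lipschitz domain, for a function with one more derivative than is penalized, the normalized squared bias converges to an explicit integral over the boundary. For smooth functions on smooth domains we find every rate that can occur, with its constant. When the penalty is taken over the domain itself, a fractal boundary can make the rate slower than all of these. Rice and Rosenblatt [10] found the order of the IMSE for a periodic spline with equally spaced data, and expected the boundary to matter at least as much in several variables. Our results confirm that expectation.

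Let $\Omega\subset\mathbb R^d$ and let $m>d/2$ be an integer. The data are

$$x_i=g(t_i)+\varepsilon_i,\qquad t_i\in\overline\Omega,\quad i=1,\dots,n, \tag{1}$$

where $g\in H^m(\Omega)$ and the errors are uncorrelated, with mean zero and variance $\sigma^2>0$. The smoothing spline $f$ minimizes

$$\frac1n\sum_{i=1}^n[f(t_i)-x_i]^2+\lambda\int_D|\nabla^mf|^2 . \tag{2}$$

Here $\nabla^mf$ is the tensor of all derivatives of order $m$, and $D$ is either $\Omega$, as in Cox [1], or $\mathbb R^d$, which gives Duchon's thin plate spline [2]. For $d=1$ both choices give the natural spline. No boundary conditions are imposed. We put $h=\lambda^{1/(2m)}$.

Throughout, $\Omega$ is bounded, open and connected, and satisfies two conditions:

* there is a bounded extension operator $H^m(\Omega)\to H^m(\mathbb R^d)$;
* for some $c_0>0$, all $y\in\partial\Omega$ and all small $r$, the ball $B(y,r)$ contains a ball of radius $c_0r$ inside $\Omega$ and another outside $\Omega$ (the corkscrew condition).

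Lipschitz domains qualify, and so do von Koch snowflakes [6].

Let $\mu_n$ be the empirical measure of the $t_i$, and let $\mu$ be a probability measure on $\Omega$ whose density $p$ is continuous and positive on $\overline\Omega$. Let $\omega_n(r)$ be the supremum of $r^{-d}|\mu_n(Q)-\mu(Q)|$ over half-open coordinate cubes $Q$ of side $r$. Limits are taken as $n\to\infty$ under the assumption

$$h\to0,\qquad \omega_n(\eta h)\to0\quad\text{for every fixed }\eta>0. \tag{3}$$

For the points of a cubic lattice that lie in $\Omega$, with $p$ constant, this holds whenever $h\to0$ and $nh^d\to\infty$. We call a sequence of designs *regular* if (3) holds whenever $h\to0$ and $nh^d/\log n\to\infty$. An independent sample from $\mu$ is almost surely regular, by Bernstein's inequality for dyadic cubes and the Borel–Cantelli lemma. Expectations are conditional on the design.

## 2. Statement and Discussion of Results

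For $w\in C(\overline\Omega)$ put

$$B^2(w)=\int_\Omega w\,(Ef-g)^2,\qquad B^2=B^2(1),\qquad V=\int_\Omega\operatorname{Var}f,$$

so that the IMSE is $B^2+V$. Unless we say otherwise, the results hold for both choices of $D$.

**Theorem 1.** *Under (3),*

$$V\sim\frac{C_V}{nh^d},\qquad C_V=\frac{\sigma^2}{(2\pi)^d}\int_{\mathbb R^d}\frac{d\xi}{(1+|\xi|^{2m})^2}\int_\Omega p^{d/(2m)-1}. \tag{4}$$

*Moreover, for large $n$, every smoothing parameter in $(0,\lambda]$ gives an integrated variance of at least $c/(nh^d)$, where $c>0$ depends only on $\Omega,p,m,\sigma$.*

To describe the bias, let $G=g$ if $D=\Omega$. If $D=\mathbb R^d$, let $G$ be the extension of $g$ that minimizes $\int_{\mathbb R^d}|\nabla^mG|^2$. On a Lipschitz boundary, $\nu$ is the outer normal, $dS$ is surface measure (counting measure if $d=1$), and $\partial_\nu^jv=\nabla^jv\cdot\nu^{\otimes j}$. Define

$$\phi=\partial_\nu^mg\quad(D=\Omega),\qquad \phi=\partial_\nu^mg-\partial_\nu^mG^+\quad(D=\mathbb R^d), \tag{5}$$

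where $+$ indicates the nontangential limit from outside $\Omega$.

**Theorem 2.** *Let $\Omega$ be Lipschitz and $g\in H^{m+1}(\Omega)$. Then $\phi$ exists almost everywhere and belongs to $L^2(\partial\Omega)$. Under (3), for every $w\in C(\overline\Omega)$,*

$$\lambda^{-1-1/(2m)}B^2(w)\longrightarrow\frac1{2m\sin(\pi/2m)}\int_{\partial\Omega}w\,\phi^2\,p^{-1-1/(2m)}\,dS. \tag{6}$$

When $\partial\Omega$ is smooth and $g\in C^\infty(\overline\Omega)$, we can also say what happens if $\phi=0$. For $D=\mathbb R^d$, elliptic regularity makes $G$ smooth up to the boundary from each side. For either $D$, integration by parts gives unique smooth functions $\phi_0,\dots,\phi_{m-1}$ on $\partial\Omega$ such that

$$\int_D\nabla^mG\cdot\nabla^mv=\int_\Omega v\,(-\Delta)^mg+\sum_{j=0}^{m-1}\int_{\partial\Omega}\phi_j\,\partial_\nu^jv\,dS \tag{7}$$

for all compactly supported $v\in H^m(\mathbb R^d)$. Here $\phi_{m-1}=\phi$. For $0\le k<m$ put

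$$\theta_k=\frac{2k+1}{2m},\qquad A_k=\frac1{\sin\pi\theta_k}\prod_{j=1}^k\cot^2\frac{j\pi}{2m}. \tag{8}$$

**Theorem 3.** *Let $\partial\Omega$ be $C^\infty$, let $g\in C^\infty(\overline\Omega)$ and $w\in C(\overline\Omega)$, and assume (3). If $k$ is the largest index with $\phi_k\not\equiv0$, then*

$$\lambda^{\theta_k-2}B^2(w)\longrightarrow(1-\theta_k)A_k\int_{\partial\Omega}w\,\phi_k^2\,p^{\theta_k-2}\,dS. \tag{9}$$

*If all the $\phi_j$ vanish, then*

$$\lambda^{-2}B^2(w)\longrightarrow\int_\Omega w\,(\Delta^mg)^2p^{-2}. \tag{10}$$

*Each case occurs. For $w=1$ the limit is positive unless $g$ is a polynomial of degree less than $m$.*

For rough boundaries the relevant quantity is the volume $M(r)$ of the layer $\{t\in\Omega:\operatorname{dist}(t,\partial\Omega)<r\}$.

**Theorem 4.** *Let $D=\Omega$ and assume (3). For every $g\in C^{m+1}(\mathbb R^d)$ we have $B^2=O(\lambda M(h))$. If $g_1,\dots,g_J\in C^{m+1}(\mathbb R^d)$ satisfy*

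$$\sum_{i=1}^J\bigl(\nabla^mg_i(y)\cdot\xi^{\otimes m}\bigr)^2>0\qquad\text{for all }y\in\partial\Omega,\ \xi\ne0, \tag{11}$$

*then their integrated squared biases satisfy $\sum_iB_i^2\asymp\lambda M(h)$.*

The $m$th powers of the $d$ coordinates always satisfy (11). For even $m$ the single function $|t|^m$ does, and for $m=2$ so does any function whose Hessian is definite on $\partial\Omega$.

**Corollary.** *Let the designs be regular.*

*(i) In Theorem 2 with $\phi\ne0$, or in Theorem 3 with $g$ not a polynomial of degree less than $m$, write the conclusion as $B^2\sim C_Bh^s$. Then*

$$\inf_{\lambda>0}\mathrm{IMSE}\sim(s+d)\Bigl(\frac{C_B}d\Bigr)^{d/(s+d)}\Bigl(\frac{C_V}{sn}\Bigr)^{s/(s+d)}. \tag{12}$$

*In Theorem 2, $s=2m+1$. In Theorem 3 the possible values of $s$ are exactly $2m+1,2m+3,\dots,4m-1$ and $4m$.*

*(ii) In Theorem 4, suppose that $g$ alone satisfies (11) and that $M(r)\asymp r^{d-\beta}$. Then*

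$$\inf_{\lambda>0}\mathrm{IMSE}\asymp n^{-(2m+d-\beta)/(2m+2d-\beta)}. \tag{13}$$

The weight $w$ shows where the bias lies. In (9), and in (6) when $\phi\neq0$, a compact subset of $\Omega$ receives a vanishing fraction of it. At the optimal $\lambda$ the error on such a set is therefore asymptotically all variance. The two penalties share all the constants and differ only through the functions $\phi_j$. These are local expressions in $g$ when $D=\Omega$. For the thin plate spline they involve the solution of an exterior Dirichlet problem.

In one variable the phenomenon is well understood. Rice and Rosenblatt [11] went on to treat the natural cubic spline, and Utreras [14] related the rate for higher orders to the natural boundary conditions. We claim no novelty for the rates when $d=1$. The form of (4) is the one suggested by Silverman's equivalent kernel [12].

In several variables, Cox [1] and Utreras [13] gave upper bounds, including $n^{-2m/(2m+d)}$ for $g\in H^m$. Li, Gan, Shi and Lin [8] proved, under conditions on the eigenvalues and eigenfunctions, that the error of kernel ridge regression is asymptotic to a sum of two spectral series. That result leaves the bias series to be evaluated. For thin plate interpolation on smooth domains, Johnson [5] showed that the $L^2$ approximation order is $m+\frac12$, which is the counterpart of our exponent $2m+1$. The representation (7) also underlies Hangelbroek's work on boundary effects [3]. To our knowledge the limits (6) and (9) for $d\ge2$, the resulting sharp formula (12), and Theorem 4 are new.

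Our proofs borrow the numbers $A_k$ from Kalyabin [7] and, for thin plate splines on Lipschitz domains, an estimate of Verchota [15]. Lemma 3 uses the convexity device known in statistical mechanics as Griffiths' lemma. Lemma 4 follows the usual pattern of a $\Gamma$-convergence proof, with slicing for one bound and a test function for the other. The corkscrew condition plays a role similar to ours in a spectral problem studied by Hu and Xi [4].

## 3. Examples

The examples below can be evaluated in closed form. In all of them $m=2$ and $p$ is constant. The constant in (6) is then $2^{-3/2}$.

We begin with $g(t)=te^{-2t}$ on $[0,1]$, the first example of [10]. Since $g''(0)=-4$ and $g''(1)=0$, we get $B^2\sim2^{5/2}\lambda^{5/4}$, all of it contributed by the left endpoint. This agrees with the location of the bias reported there.

Next let $\Omega$ be the unit disc and $g=|t|^2/2$. For $D=\Omega$ we have $\phi=1$. For $D=\mathbb R^2$ we have $G=\frac12+\log|t|$ outside the disc, so $\phi=2$. Thus

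$$B^2\sim2^{-1/2}\pi^{9/4}\phi^2\lambda^{5/4},\qquad V\sim\frac{\sigma^2\pi^{3/2}}{16\,n\lambda^{1/2}}.$$

Both splines have optimal rate $n^{-5/7}$, but the optimal IMSE of the thin plate spline is larger by the factor $4^{2/7}\approx1.49$.

Finally keep $g=|t|^2/2$ and $D=\Omega$, and vary the domain. On the unit square $B^2\sim\sqrt2\,\lambda^{5/4}$, and the corners contribute nothing to this term. On a von Koch snowflake whose boundary has dimension $\beta$, we have $M(r)\asymp r^{2-\beta}$, and the optimal rate is $n^{-(6-\beta)/(8-\beta)}$. There are such snowflakes for every $\beta\in(1,2)$. For this one quadratic function, then, every exponent between $2/3$ and $5/7$ occurs. The lower end is the exponent guaranteed for an arbitrary function in $H^2$.

## 4. Proofs of Theorems

Let $H$ be $H^m(\Omega)$ if $D=\Omega$, and $\{v\in H^m_{\rm loc}(\mathbb R^d):\nabla^mv\in L^2\}$ if $D=\mathbb R^d$. On $H$ define

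$$a(u,v)=\int_D\nabla^mu\cdot\nabla^mv,\qquad b(u,v)=\int uv\,d\mu+\lambda a(u,v),$$

and define $b_n$ in the same way with $\mu_n$ in place of $\mu$. Then $H$ is a Hilbert space with norm $\|v\|=b(v,v)^{1/2}$. We write $\|\cdot\|_*$ for the dual norm and $\|\cdot\|_X$ for the norm of $L^2(X)$. Positive constants $c,C$ do not depend on $n,\lambda,v$, and $h$ is small.

**Lemma 1.** *For each $v\in H$ there is $\tilde v\in H^m(\mathbb R^d)$, equal to $v$ on $\Omega$ and zero at distance more than $2h$ from $\Omega$, such that*

$$\sum_{j=0}^mh^{2j}\|\nabla^j\tilde v\|_{\mathbb R^d}^2\le C\|v\|^2. \tag{14}$$

*Proof.* The extension property makes $H^m(\Omega)\subset H^{m-1}(\Omega)$ compact, so $\|v\|_\Omega+\|\nabla^mv\|_\Omega$ is an equivalent norm on $H^m(\Omega)$. Hence $v|_\Omega$ has an extension $U$ with $h^m\|\nabla^mU\|_{\mathbb R^d}\le C\|v\|$.

By the corkscrew condition, each ball $B=B(z,3h)$ with $z\in\overline\Omega$ contains a ball $B'\subset\Omega$ of radius $ch$. Poincaré's inequality and the equivalence of norms on polynomials give

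$$\sum_{j\le m}h^{2j}\|\nabla^jU\|_B^2\le C\bigl(\|v\|_{B'}^2+h^{2m}\|\nabla^mU\|_B^2\bigr).$$

Sum over a maximal $h$-separated set of centers $z$. The balls have bounded overlap and cover the $2h$-neighborhood of $\Omega$. Multiplying $U$ by a cutoff whose $j$th derivatives are $O(h^{-j})$ gives $\tilde v$. ∎

In particular $\sup_{\overline\Omega}|v|\le Ch^{-d/2}\|v\|$. If $\Omega$ is Lipschitz, the trace inequality $\|u\|_{\partial\Omega}^2\le C\|u\|_\Omega\|u\|_{H^1(\Omega)}$ also gives

$$\|\nabla^jv\|_{\partial\Omega}\le Ch^{-j-1/2}\|v\|,\qquad0\le j<m. \tag{15}$$

**Lemma 2.** *Under (3), $|b_n(u,v)-b(u,v)|\le\delta_n\|u\|\,\|v\|$ for all $u,v\in H$, where $\delta_n\to0$.*

*Proof.* Partition $\mathbb R^d$ into cubes $Q$ of side $h$, and each $Q$ into cubes of side $h/R$, with $R$ an integer. Let $[u]_Q^2=\sum_{j\le m}h^{2j}\|\nabla^j\tilde u\|_Q^2$. Since $H^m$ embeds in a Hölder space $C^\alpha$, the product $\tilde u\tilde v$ is bounded on $Q$ by $Ch^{-d}[u]_Q[v]_Q$. Its oscillation on each small cube is at most $CR^{-\alpha}h^{-d}[u]_Q[v]_Q$. Therefore

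$$\Bigl|\int_Q\tilde u\tilde v\,d(\mu_n-\mu)\Bigr|\le C\bigl(R^{-\alpha}+\omega_n(h/R)\bigr)[u]_Q[v]_Q .$$

Sum over $Q$ using (14), and let $n\to\infty$ and then $R\to\infty$. ∎

For large $n$ the minimizer of (2) is thus unique. Moreover, if $u_n$ and $u$ represent the same functional with respect to $b_n$ and $b$, then $b_n(u_n-u,\cdot)=(b-b_n)(u,\cdot)$, and so

$$\|u_n-u\|\le2\delta_n\|u\|. \tag{16}$$

*Proof of Theorem 1.* Let $K_{n,t}$ and $K_t$ represent evaluation at $t$ with respect to $b_n$ and $b$. Then $f-Ef=n^{-1}\sum\varepsilon_iK_{n,t_i}$, so that

$$V=\frac{\sigma^2}n\int\|K_{n,t}\|_\Omega^2\,d\mu_n(t). \tag{17}$$

Uniformly in $t$, we have $\|K_t\|\le Ch^{-d/2}$ and $\|K_{n,t}-K_t\|=o(h^{-d/2})$.

Restrict $t$ to a compact subset of $\Omega$, and let $\chi\in C_c^\infty(\Omega)$ equal $1$ near that subset. Let $k_t$ be the translate to $t$ of the function whose Fourier transform is $(p(t)+\lambda|\xi|^{2m})^{-1}$. Then $\|\nabla^jk_t\|_{\mathbb R^d}\le Ch^{-j-d/2}$ for $j\le m$. Outside any fixed ball about $t$, the $L^2$ norm of $k_t$ is $o(h^{-d/2})$, uniformly in $t$. Testing the equation of $k_t$ with $\chi v$ gives

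$$b(\chi k_t,v)-v(t)=\int(p-p(t))\chi k_tv+\lambda\bigl[a(\chi k_t,v)-a(k_t,\chi v)\bigr].$$

The first term is $o(h^{-d/2})\|v\|$ because $p$ is continuous. In the second, the products of two derivatives of order $m$ cancel, so by (14) it is $O(h^{1-d/2})\|v\|$. Hence $\|K_t-\chi k_t\|=o(h^{-d/2})$. By Plancherel's theorem,

$$h^d\|K_{n,t}\|_\Omega^2\to p(t)^{d/(2m)-2}(2\pi)^{-d}\int(1+|\xi|^{2m})^{-2}d\xi$$

locally uniformly in $\Omega$. The left side is bounded on $\overline\Omega$, and $\mu_n\to\mu$ weakly by Lemma 2. Now (17) gives (4).

For the second assertion let $\lambda'\le\lambda$. Place at least $c(Rh)^{-d}$ disjointly supported copies $\psi_l$ of a fixed bump function, dilated by $Rh$, inside $\Omega$. Then $\lambda a(\psi_l,\psi_l)\le CR^{-2m}\|\psi_l\|_\Omega^2$. Let $f_l$ be the spline with parameter $\lambda'$ for the data $\psi_l(t_i)$. By minimality,

$$\int(f_l-\psi_l)^2d\mu_n+\lambda'a(f_l,f_l)\le\lambda'a(\psi_l,\psi_l).$$

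It follows that $b_n(f_l-\psi_l,f_l-\psi_l)\le5\lambda a(\psi_l,\psi_l)$. For a large fixed $R$, Lemma 2 now gives $\|f_l\|_\Omega\ge\frac12\|\psi_l\|_\Omega$ and $\sum_i\psi_l(t_i)^2\le Cn\|\psi_l\|_\Omega^2$.

The integrated variance is $\sigma^2$ times the squared Hilbert–Schmidt norm of the smoothing map $\mathbb R^n\to L^2(\Omega)$. Our data vectors are orthogonal, and each contributes at least $c/n$ to this squared norm. ∎

We turn to the bias. Put $\ell(v)=a(G,v)$. By the minimality of $G$, $\ell(v)$ depends only on $v|_\Omega$. For positive $q\in C(\overline\Omega)$ define

$$N(\lambda,q)=\sup_{v\in H}\Bigl(2\ell(v)-\int_\Omega qv^2-\lambda a(v,v)\Bigr). \tag{18}$$

For $q=p$ the supremum is attained at the element $u$ that represents $\ell$ with respect to $b$, and $N(\lambda,p)=\ell(u)=\|u\|^2=\|\ell\|_*^2$. The normal equations for $Ef$ read $b_n(Ef-G,v)=-\lambda\ell(v)$. Hence (16) gives

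$$\lambda^{-2}B^2(w)=\int_\Omega wu^2+o(1)\,N(\lambda,p). \tag{19}$$

The next lemma shows that it is enough to evaluate $N$.

**Lemma 3.** *Let $0\le\theta<1$ and let $\rho$ be a finite measure on $\overline\Omega$. Suppose that $\lambda^\theta N(\lambda,q)\to\int q^{\theta-1}d\rho$ as $\lambda\to0$, for every positive $q\in C(\overline\Omega)$. Then, under (3),*

$$\lambda^{\theta-2}B^2(w)\to(1-\theta)\int wp^{\theta-2}d\rho .$$

*Proof.* For small real $\tau$, using $u$ in (18) with $q=p+\tau w$ gives

$$\tau\int_\Omega wu^2\ge N(\lambda,p)-N(\lambda,p+\tau w).$$

Multiply by $\lambda^\theta$ and let $\lambda\to0$. Positive $\tau$ gives a lower bound for the lower limit of $\lambda^\theta\int wu^2$, and negative $\tau$ an upper bound for its upper limit. As $\tau\to0$ both bounds tend to $(1-\theta)\int wp^{\theta-2}d\rho$. Apply (19). ∎

Kalyabin [7] proved that, for $0\le k<m$, the number $A_k$ of (8) is the best constant in

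$$U^{(k)}(0)^2\le A_k\int_0^\infty\bigl(U^2+(U^{(m)})^2\bigr),\qquad U\in H^m(0,\infty). \tag{20}$$

We now transfer this to a Lipschitz boundary. In the following lemma $p$ may be any positive continuous function on $\overline\Omega$.

**Lemma 4.** *Let $\Omega$ be Lipschitz, $0\le k<m$ and $\theta=\theta_k$. Let $\Phi$ be a field of $k$-tensors in $L^2(\partial\Omega)$, and put $\varphi=\Phi\cdot\nu^{\otimes k}$ and $L(v)=\int_{\partial\Omega}\Phi\cdot\nabla^kv\,dS$. Then, as $h\to0$,*

$$h^{2k+1}\|L\|_*^2\to A_k\int_{\partial\Omega}\varphi^2p^{\theta-1}dS .$$

*Proof.* We first bound the upper limit. Let $\|v_h\|\le1$ along a sequence $h\to0$. By (15), after passing to a subsequence, $T_h=h^{k+1/2}\nabla^kv_h$ converges weakly in $L^2(\partial\Omega)$ to a symmetric tensor field $T$.

We claim that $T=\tau\nu^{\otimes k}$ for a scalar function $\tau$. There is nothing to prove if $k=0$. Otherwise let $W\in H^2(\Omega)$ be a derivative of $v_h$ of order $k-1$, with indices $I$, and let $\zeta$ be smooth. The divergence theorem gives

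$$\int_{\partial\Omega}(\nu_i\partial_j-\nu_j\partial_i)(\zeta W)\,dS=0 .$$

Since $h^{k+1/2}\|W\|_{\partial\Omega}=O(h)$ by (15), we obtain $\nu_iT_{jI}=\nu_jT_{iI}$ in the limit. Thus $T$ vanishes when its first argument is tangential, and the claim follows by symmetry. Consequently $h^{k+1/2}L(v_h)\to\int\varphi\tau\,dS$. By the Cauchy–Schwarz inequality, it remains to prove

$$\int_{\partial\Omega}p^{1-\theta}\tau^2dS\le A_k. \tag{21}$$

Fix $\varepsilon>0$. For some $R$, inequality (20) holds with $A_k+\varepsilon$ in place of $A_k$ and $(0,R)$ in place of $(0,\infty)$. Otherwise a weak limit of normalized counterexamples, as $R\to\infty$, would violate (20). Rescaling gives, for each constant $q>0$,

$$h^{2k+1}q^{1-\theta}U^{(k)}(0)^2\le(A_k+\varepsilon)\int_0^{Rhq^{-1/(2m)}}\bigl(qU^2+\lambda(U^{(m)})^2\bigr). \tag{22}$$

The boundary has a tangent plane almost everywhere. We can therefore choose finitely many disjoint compact sets $S_i\subset\partial\Omega$, omitting surface measure less than $\varepsilon$, together with unit vectors $e_i$ and positive numbers $q_i,r_0$, such that for $y\in S_i$ and $0<s<r_0$,

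$$|\nu(y)-e_i|<\varepsilon,\qquad y-se_i\in\Omega,\qquad q_i\le p(y-se_i)\le(1+\varepsilon)q_i .$$

The map $(y,s)\mapsto y-se_i$ is injective on $S_i\times(0,r_0)$, since a segment contained in $\Omega$ cannot meet $\partial\Omega$. Its Jacobian is $\nu\cdot e_i\ge1-\varepsilon$. For small $h$, the segments of the lengths used in (22) that start from different sets $S_i$ are disjoint.

Apply (22) to $U(s)=v_h(y-se_i)$ and integrate over $y$. (We may do this first for smooth functions and then use density.) Since $|U^{(m)}|\le|\nabla^mv_h|$, we get

$$\sum_iq_i^{1-\theta}\int_{S_i}(T_h\cdot e_i^{\otimes k})^2dS\le\frac{A_k+\varepsilon}{1-\varepsilon}.$$

By weak lower semicontinuity the same bound holds for $T$, and $T\cdot e_i^{\otimes k}=\tau(\nu\cdot e_i)^k$. Letting $\varepsilon\to0$ proves (21).

For the lower limit take $W\in C_c^\infty(\mathbb R)$ and $\gamma\in L^\infty(\partial\Omega)$, and put $\kappa=p^{1/(2m)}$. Let $\eta\in C_c^\infty(\mathbb R^d)$ be radial, with integral $1$ over hyperplanes through the origin. Define

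$$\Psi(y,z)=\gamma(y)\,W\bigl(-\kappa(y)\,z\cdot\nu(y)\bigr)\,\eta\bigl(z-(z\cdot\nu(y))\nu(y)\bigr),$$

$$v_h(t)=h^{1-d}\int_{\partial\Omega}\Psi\Bigl(y,\frac{t-y}h\Bigr)dS(y).$$

The function $v_h$ is smooth and is supported within distance $Ch$ of $\partial\Omega$. For each $j$, $h^j\nabla^jv_h$ is uniformly bounded.

Almost every $y\in\partial\Omega$ has a tangent plane and is a Lebesgue point of $\gamma$ and $\nu$. At such a point, after dilation by $1/h$, the integral defining $v_h$ converges to an integral over the tangent plane. Thus for every $z$ and $j$,

$$h^j\nabla^jv_h(y+hz)\to\gamma\,(-\kappa)^jW^{(j)}(-\kappa z\cdot\nu)\,\nu^{\otimes j},$$

with $\gamma,\kappa,\nu$ evaluated at $y$.

In a boundary chart whose vertical direction $e$ points out of $\Omega$, write $t=y+hse$. Then $dt=h(\nu\cdot e)\,dS\,ds$, and $t\in\Omega$ exactly when $s<0$. A partition of unity and dominated convergence give

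$$h^{-1}\Bigl(\int_\Omega pv_h^2+\lambda\int_{\mathbb R^d}|\nabla^mv_h|^2\Bigr)\to\mathcal E(W)\int_{\partial\Omega}\gamma^2\kappa^{2m-1}dS,$$

$$h^kL(v_h)\to W^{(k)}(0)\int_{\partial\Omega}\gamma(-\kappa)^k\varphi\,dS,$$

where $\mathcal E(W)=\int_0^\infty W^2+\int_{-\infty}^\infty(W^{(m)})^2$. For either $D$, optimizing over $\gamma$ yields

$$\liminf h^{2k+1}\|L\|_*^2\ge\frac{W^{(k)}(0)^2}{\mathcal E(W)}\int_{\partial\Omega}\varphi^2\kappa^{2k+1-2m}dS,$$

and $\kappa^{2k+1-2m}=p^{\theta-1}$.

Finally, any $U\in H^m(0,\infty)$ can be continued to $s<0$ by its Taylor polynomial of degree $m-1$ at $0$, cut off smoothly at scale $R$. This adds $O(1/R)$ to the integral of $(U^{(m)})^2$. The continuation can then be approximated in $H^m(\mathbb R)$ by test functions. So the supremum of $W^{(k)}(0)^2/\mathcal E(W)$ is $A_k$. ∎

For the thin plate spline we need boundary values of $\nabla^mG$ from outside. We use the following theorem of Verchota [15], later extended by Pipher and Verchota [9]. Let $O\subset\mathbb R^d$, $d\ge2$, be a bounded starlike Lipschitz domain, let $\psi\in C^\infty(\mathbb R^d)$, and let $P$ satisfy $\Delta^mP=0$ in $O$ and $P-\psi\in H_0^m(O)$. Then

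$$\|(\nabla^mP)^*\|_{\partial O}\le C\sum_{j\le m}\|\nabla^j\psi\|_{\partial O}, \tag{23}$$

where the star denotes the nontangential maximal function, with any fixed aperture.

**Lemma 5.** *Let $\Omega$ be Lipschitz, $g\in H^{m+1}(\Omega)$ and $D=\mathbb R^d$. Then $\nabla^mG$ has an exterior nontangential limit $F^+\in L^2(\partial\Omega)$. In a small boundary chart with outward vertical direction $e$, we have $\nabla^mG(y+se)\to F^+(y)$ in $L^2(dS)$ as $s\downarrow0$.*

*Proof.* If $d=1$, then $\nabla^mG=0$ outside $\Omega$. Let $d\ge2$, and choose coordinates centered at a boundary point so that $\Omega$ lies locally below a Lipschitz graph. Let $Z_r=\{|t'|<r,\ |t_d|<\Lambda r\}$ and $O_r=Z_r\setminus\overline\Omega$. For large fixed $\Lambda$ and small $r$, $O_r$ is a starlike Lipschitz domain. By minimality $\Delta^mG=0$ there.

Write $G=\bar g+G_0$, where $\bar g\in H^{m+1}(\mathbb R^d)$ extends $g$ and $G_0=0$ on $\Omega$. Approximate $\bar g$ by smooth functions in $H^{m+1}$. Approximate $G_0$ locally in $H^m$ by mollified upward translates, which vanish near the graph. Let $\psi_i$ be the sums of these approximations. By the trace theorem and Fubini's theorem, along a subsequence and for almost every small $r$, the derivatives of $\psi_i$ of order at most $m$ are bounded in $L^2(\partial O_r)$.

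The solutions $P_i$ with boundary data $\psi_i$ converge to $G$ in $H^m(O_r)$, and hence locally uniformly with all derivatives. By (23) and Fatou's lemma, $(\nabla^mG)^*\in L^2(\partial O_r)$.

Now choose $r'<r/2$ such that $\nabla^mG$ is square integrable on $O_r\cap\{|t'|=r'\}$. The translates $G(\cdot+se)$ are smooth and polyharmonic near $\overline{O_{r'}}$, and they converge to $G$ in $H^m(O_{r'})$ as $s\downarrow0$. Their $m$th derivatives are bounded in $L^2(\partial O_{r'})$: on the graph by the preceding paragraph, on the side by the choice of $r'$, and on the top by interior regularity. Their lower derivatives are bounded there by the trace theorem.

By Mazur's lemma there are convex combinations $Q_i$ of these translates that converge to $G$ in $H^m(O_{r'})$ and whose derivatives of order at most $m$ converge in $L^2(\partial O_{r'})$. Applying (23) to the differences $Q_i-Q_j$, and Fatou's lemma again, gives

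$$\|(\nabla^mQ_i-\nabla^mG)^*\|_{\partial O_{r'}}\to0 .$$

Each $\nabla^mQ_i$ is continuous up to the boundary, so $\nabla^mG$ has nontangential limits almost everywhere. Convergence in $L^2$ follows by domination. ∎

*Proof of Theorem 2.* One integration by parts and (14) give

$$\int_\Omega\nabla^mg\cdot\nabla^mv=\int_{\partial\Omega}(\nu\cdot\nabla^mg)\cdot\nabla^{m-1}v\,dS+O(h^{1-m})\|v\| . \tag{24}$$

If $D=\mathbb R^d$, then $\ell(v)=\ell(\tilde v)$, and we must add the integral of $\nabla^mG\cdot\nabla^m\tilde v$ outside $\Omega$. Only the exterior layer $X_h$ of width $2h$ contributes to it. Given $\varepsilon>0$, choose a smooth tensor field $F$ with $\|F-F^+\|_{\partial\Omega}<\varepsilon$. Lemma 5 gives

$$\limsup_{h\to0}h^{-1/2}\|\nabla^mG-F\|_{X_h}\le C\varepsilon .$$

For small $h$, replacing $\nabla^mG$ by $F$ in the exterior integral therefore costs at most $C\varepsilon h^{1/2-m}\|v\|$. Integrate by parts as in (24), and replace $F$ by $F^+$ in the boundary term. By (15) this last step has the same cost. Since $\varepsilon$ is arbitrary, the exterior integral equals

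$$-\int_{\partial\Omega}(\nu\cdot F^+)\cdot\nabla^{m-1}v\,dS+o(h^{1/2-m})\|v\| .$$

For either $D$, then, $\ell$ differs by $o(h^{1/2-m})$ in dual norm from a functional of the kind in Lemma 4, with $k=m-1$ and $\varphi=\phi$. The same is true with any positive continuous $q$ in place of $p$. Hence, with $\theta=1-1/(2m)$,

$$\lambda^\theta N(\lambda,q)\to A_{m-1}\int_{\partial\Omega}\phi^2q^{\theta-1}dS .$$

The factors with indices $j$ and $m-j$ in (8) cancel, so $A_{m-1}=1/\sin(\pi/2m)$. Lemma 3 now gives (6). ∎

*Proof of Theorem 3.* Apply (7) to $\tilde v$. By (15), the volume term and the terms with $j<k$ have dual norm $o(h^{-k-1/2})$. Lemma 4 with $\Phi=\phi_k\nu^{\otimes k}$, followed by Lemma 3, gives (9).

If all the $\phi_j$ vanish, then $\ell(v)=\int_\Omega v(-\Delta)^mg$. Since the restrictions of $H$ are dense in $L^2(\Omega)$, $N(\lambda,q)$ increases to $\int_\Omega(\Delta^mg)^2/q$ as $\lambda\downarrow0$. Lemma 3 with $\theta=0$ gives (10). If also $\Delta^mg=0$, then $a(G,G)=\ell(G)=0$, and $g$ is a polynomial of degree less than $m$.

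To realize the index $k$, let $g=\operatorname{dist}(\cdot,\partial\Omega)^{2m-1-k}$ near the boundary. For $D=\mathbb R^d$, $G$ is then the extension by zero. For either $D$ we get $\phi_k=\pm(2m-1-k)!$ and $\phi_j=0$ for $j>k$. Any nonzero $g\in C_c^\infty(\Omega)$ realizes (10). ∎

*Proof of Theorem 4.* Let $\chi$ be a Lipschitz function of the distance to $\partial\Omega$ that is $0$ up to distance $h/2$ and $1$ beyond distance $h$, with $0\le\chi\le1$ and $|\nabla\chi|\le2/h$. Then

$$\ell(v)=\int_\Omega(1-\chi)\nabla^mg\cdot\nabla^mv-\int_\Omega\operatorname{div}(\chi\nabla^mg)\cdot\nabla^{m-1}v .$$

By (14), $\|\ell\|_*\le Ch^{-m}(M(h)^{1/2}+h)$. Integration along parallel lines through a fixed ball in $\Omega$ shows that $M(h)\ge ch$. Therefore

$$N(\lambda,p)\le CM(h)/\lambda, \tag{25}$$

and (19) gives the upper bound.

For the lower bound we first show that some $c_1>0$ has the following property. Let $y\in\partial\Omega$, and let $Y$ be a measurable subset of the unit ball $B$ such that $Y$ and $B\setminus Y$ each contain a ball of radius $c_0$. Then there are an index $i$ and $\psi\in C_c^\infty(B)$ with

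$$\|\psi\|_{C^m}\le1,\qquad\int_Y\nabla^mg_i(y)\cdot\nabla^m\psi\ge c_1. \tag{26}$$

Suppose not. Passing to a limit of counterexamples, we obtain a point $y$ and a weak-star limit $U$ of indicator functions. The function $U$ equals $1$ on one open ball and $0$ on another. It satisfies $P_i(\partial)U=0$ in $B$ for every $i$, where $P_i(\xi)=\nabla^mg_i(y)\cdot\xi^{\otimes m}$. By (11), $\sum_iP_i(\partial)^2$ is elliptic with constant coefficients. So $U$ is real analytic in $B$, which is impossible.

Let $\{y_l\}$ be a maximal $2h$-separated subset of $\partial\Omega$. The balls $B(y_l,3h)$ cover the layer of width $h$, so there are at least $cM(h)h^{-d}$ points. Apply (26) at $y_l$ with $Y=B\cap h^{-1}(\Omega-y_l)$, obtaining $i(l)$ and $\psi_l$. Let $n_i$ be the number of $l$ with $i(l)=i$, and put

$$v_i(t)=\sum_{i(l)=i}h^m\psi_l\bigl((t-y_l)/h\bigr).$$

The summands have disjoint supports. Writing $\ell_i,N_i,u_i$ for the objects belonging to $g_i$, we have

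$$\ell_i(v_i)\ge(c_1-Ch)h^dn_i,\qquad\|v_i\|^2\le C\lambda h^dn_i .$$

It follows that

$$\sum_iN_i(\lambda,p)\ge c\lambda^{-1}h^d\sum_in_i\ge cM(h)/\lambda. \tag{27}$$

It remains to pass from $N_i$ to $\int pu_i^2$. Each of the disjoint balls $B(y_l,h)$ contains a ball of radius $c_0h/2$ in $\Omega$ whose distance from $\partial\Omega$ is at least $c_0h/2$. Hence $M(c_0h/2)\le(1-c)M(h)$. By iteration, $M(\vartheta h)/M(h)\to0$ as $\vartheta\to0$, uniformly for small $h$.

Use $u_i/\vartheta$ in the supremum (18) that defines $N_i(\vartheta\lambda,p)$. Since $\lambda a(u_i,u_i)\le N_i(\lambda,p)=\ell_i(u_i)$, we obtain

$$\int_\Omega pu_i^2\ge\vartheta N_i(\lambda,p)-\vartheta^2N_i(\vartheta\lambda,p).$$

By (25) and (27),

$$\sum_i\int_\Omega pu_i^2\ge\vartheta\lambda^{-1}\bigl(cM(h)-CM(\vartheta^{1/(2m)}h)\bigr).$$

For a small fixed $\vartheta$ this is at least a constant multiple of $M(h)/\lambda$. Now (19) and (25) complete the proof. ∎

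*Proof of Corollary.* In case (ii) put $s=2m+d-\beta$. Let $h_*=n^{-1/(s+d)}$. Taking $h=h_*$ shows that the infimum is $O(h_*^s)$. Choose $\lambda_n$ that attains the infimum to within a factor $1+o(1)$.

We claim that $\lambda_n\to0$. Suppose instead that $\lambda_n\ge c$ along a subsequence. By minimality $a(Ef,Ef)\le a(G,G)$, and $Ef\to g$ in $L^2(\Omega)$. By the compact Sobolev embedding, $Ef\to g$ uniformly on $\overline\Omega$. The normal equations give

$$\lambda_na(Ef,Ef)=\int(g-Ef)\,Ef\,d\mu_n\to0 .$$

Hence $\nabla^mg=0$, which our hypotheses exclude.

Next apply the second assertion of Theorem 1 at the scale $\varepsilon h_*$. Every $h\le\varepsilon h_*$ has $V\ge c\varepsilon^{-d}h_*^s$ for large $n$. So for some fixed $\varepsilon>0$ we eventually have $\lambda_n^{1/(2m)}\ge\varepsilon h_*$. By regularity, (3) holds for $\lambda_n$.

In case (i) the IMSE is therefore $(1+o(1))\bigl(C_Bh^s+C_V/(nh^d)\bigr)$. The second factor is least when $h^{s+d}=dC_V/(sC_Bn)$, and this gives (12). In case (ii) the IMSE is of the order of $h^s+1/(nh^d)$, which gives (13). ∎

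## 5. Final Remarks

Theorem 4 is proved only for $D=\Omega$. For the thin plate spline on a fractal domain the bias also depends on the behavior of $G$ outside $\Omega$, and we have not determined its order. On a nonsmooth Lipschitz domain with $\phi=0$, Theorem 2 says only that $B^2=o(\lambda^{1+1/(2m)})$. Corners and edges may then produce exponents that are absent from Theorem 3. Finally, the Corollary concerns the best choice of $\lambda$ that does not depend on the errors; we have not considered choices made from the data.

## References

1. D. D. Cox, Multivariate smoothing spline functions, *SIAM J. Numer. Anal.* **21** (1984), 789–813.
2. J. Duchon, Splines minimizing rotation-invariant semi-norms in Sobolev spaces, *in* "Constructive Theory of Functions of Several Variables," Lecture Notes in Mathematics No. 571, pp. 85–100, Springer, 1977.
3. T. Hangelbroek, On a polyharmonic Dirichlet problem and boundary effects in surface spline approximation, arXiv:1708.09017.
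4. X. Hu and Y. Xi, Kuznecov formulas for domains with fractal boundary, arXiv:2610.08487.
5. M. J. Johnson, The $L_2$-approximation order of surface spline interpolation, *Math. Comp.* **70** (2001), 719–737.
6. P. W. Jones, Quasiconformal mappings and extendability of functions in Sobolev spaces, *Acta Math.* **147** (1981), 71–88.
7. G. A. Kalyabin, Sharp constants in inequalities for intermediate derivatives (the Gabushin case), *Funktsional. Anal. i Prilozhen.* **38**, No. 3 (2004), 29–38.
8. Y. Li, W. Gan, Z. Shi and Q. Lin, Generalization error curves for analytic spectral algorithms under power-law decay, arXiv:2401.01599.
9. J. Pipher and G. C. Verchota, Dilation invariant estimates and the boundary Gårding inequality for higher order elliptic operators, *Ann. of Math.* **142** (1995), 1–38.
10. J. Rice and M. Rosenblatt, Integrated mean squared error of a smoothing spline, *J. Approx. Theory* **33** (1981), 353–369.
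11. J. Rice and M. Rosenblatt, Smoothing splines: regression, derivatives and deconvolution, *Ann. Statist.* **11** (1983), 141–156.
12. B. W. Silverman, Spline smoothing: the equivalent variable kernel method, *Ann. Statist.* **12** (1984), 898–916.
13. F. I. Utreras, Convergence rates for multivariate smoothing spline functions, *J. Approx. Theory* **52** (1988), 1–27.
14. F. I. Utreras, Boundary effects on convergence rates for Tikhonov regularization, *J. Approx. Theory* **54** (1988), 235–249.
15. G. C. Verchota, The Dirichlet problem for the polyharmonic equation in Lipschitz domains, *Indiana Univ. Math. J.* **39** (1990), 671–702.
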